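# LFIR: Spectral Dimension Reduction without Linearity or Coverage, and the Sample Exponent of Log-Concave Multi-Index Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Inverse regression produces supervised representations in closed form, but its guarantees need a linearity condition on the predictor and a coverage condition on the link. We remove both for all log-concave predictors in a Hilbert space. The predictor law is unknown, and the link is an unknown measurable kernel with a fixed number of indices. We introduce the Cyclic Moment Operator and iterate it in a procedure called Linearity-Free Inverse Regression (LFIR). For every nondegenerate link there is a finite integer $\bar k$ such that LFIR recovers the central subspace in polynomial time from $p^{\max(1,\bar k/2)+\delta}$ observations. Here $p$ is the effective dimension, $\delta>0$ is arbitrary, and the exponent does not depend on the accuracy. We also identify the sharp exponent $\max(1,k^*/2)$, where $k^*\le\bar k$. A quasi-polynomial variant succeeds above it, and low-degree polynomial tests fail below it. When $k^*\le2$, the polynomial-time method has the best exponent among all estimators. The Gaussian theory does not predict this exponent: a link with Gaussian exponent one can have arbitrarily large $k^*$.

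## 1 Introduction

Learning from curves, sensor streams and deep embeddings often begins by compressing a predictor $X$ to a few linear features that keep all of its information about a response $Y$. These features span the *central subspace*. Tian et al. [1] argue that it should be found by a spectral operator, without slicing or gradient training, and propose the Martingale Difference Divergence Operator (MDDO). This programme faces three obstacles.

(1) *The Linearity Bottleneck:* Inverse regression assumes that the mean of $X$ given the unknown indices is linear in them. Otherwise its eigenvectors leave the central subspace.

(2) *The Coverage Gap:* First inverse moments can miss relevant directions. The sharp theory of higher moments uses Hermite polynomials or spherical harmonics, and so needs a rotation-invariant predictor.

(3) *The Cost of Forward Regression:* Methods that avoid both conditions generally smooth in the ambient space or solve a nonconvex problem in it.

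We ask how many observations an efficient method needs when neither condition holds, and answer the question for log-concave predictors.

Our method makes no attempt to keep its eigenvectors inside the central subspace. It keeps all the leading ones, appends the corresponding coordinates of $X$ to the response, and repeats. The subspaces may never stop growing, but their overlap with the central subspace is bounded, so at some step it barely grows. At that step the unexplained part of the index has almost constant conditional moments. We show that this forces it to be small.

**Major Contributions**

- **A Distribution-Free Operator:** We construct a higher-order analogue of the MDDO that needs no knowledge of the predictor law. Its order-$k$ version can be estimated from about $p^{\max(1,k/2)}$ observations (Theorem 1).
- **Recovery for Every Link:** Each nondegenerate link has a finite exponent, uniformly over log-concave predictors (Theorem 2). LFIR recovers its central subspace in polynomial time (Theorem 3).
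- **The Sharp Exponent:** We give matching upper and lower bounds on the sample exponent (Theorems 3 and 4). For $k^*\ge3$, the upper bound takes quasi-polynomial time and the lower bound concerns low-degree polynomials.
- **The Price of Dropping Linearity:** The exponent remains one for monotone and strongly convex links, but can increase without bound for others (Proposition 2).

**Organization.** Section 3 constructs the operator and Section 4 defines the exponents. Section 5 gives the algorithms and main theorems. Section 6 contains examples and Section 7 concludes. Proofs are in the appendices.

**Notations.** Let $\mathcal H=L^2[0,1]$, with each $\mathbb R^p$ viewed as a subspace. The response lies in any separable Hilbert space. We write $P_W$ for the projection onto $W$ and $P_W^\perp=I-P_W$. Vector and operator norms are $\|\cdot\|$, the Hilbert–Schmidt norm is $\|\cdot\|_{\rm HS}$, and the $L^r$ norm is $\|\cdot\|_r$. Inner products extend *bilinearly* to complex vectors. The $j$-th cumulant is $\mathrm{cum}_j$. *Isotropic* means centered with identity covariance.

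Let $\phi$ be the unit-norm feature map of the kernel $e^{-\|y-y'\|^2}$, and put $\psi_y=e^{-\|\cdot-y\|^2}$.

Constants may depend on the fixed parameters $d,k,R,\delta,L,C_0$ unless stated otherwise, but never on $p$ or the law of $X$. "Polylog" means at most $(\log p)^C$. We write $\zeta\prec t$ if $\|\zeta\|_r\le C_{r,\varepsilon}\,p^\varepsilon t$ for all $r\ge2$ and $\varepsilon>0$.

## 2 Related Work

**Inverse Regression.** Sliced inverse regression [2], its functional version [3] and the MDDO estimator [1] assume linearity and coverage. Under these conditions, Chen et al. [4] obtain the functional minimax rate. Hall and Li [5] show that linearity holds approximately for most directions in high dimension. Our results hold for every direction.

**Forward Regression.** Structure-adaptive methods [6] and kernel dimension reduction [7] avoid linearity, with guarantees in fixed dimension. We use the latter as a last step, once the dimension is small enough for exhaustive search. Polynomial regression predicts well under log-concave laws [8], but it returns no subspace, and its exponent in $p$ grows with the accuracy.

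**Computational Theory of Multi-Index Models.** The closest works are Damian, Lee and Bruna [9] and Diakonikolas, Iakovidis, Kane and Ren [10], which determine the sample exponent for Gaussian predictors. Both append learned coordinates to the response, and [9] uses a kernel U-statistic of Hermite tensors. Our exponents extend the generative leap exponent of [9]. Other extensions assume spherical symmetry [11], or independence between the relevant and irrelevant coordinates [12]. See [13] for a survey. To our knowledge, no earlier result gives an accuracy-independent exponent for all links under an unknown log-concave law.

**Origins of the Tools.** Growing a subspace by iteration recalls the iterative Hessian transformation [14], and our stopping argument is an energy increment as in [15]. Roots of unity appear in Good's formula for cumulants [16]. Liu and Li [17] use polynomials adapted to an unknown Poincaré law for clustering. Random contraction of tensors with bounded flattenings comes from [18, 19]. The lower bound uses the hidden-direction construction of [20] and the low-degree method [21].

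## 3 The Cyclic Moment Operator

**Setup.** This section assumes no model for $Y$ and no log-concavity.

**Assumption 1 (Poincaré Condition).** The centered vector $X$ lies in a Euclidean space $V$ with $\dim V\le p^{C_0}$. It satisfies $\mathbb E\|X\|^2\le p$ and $\|\langle u,X\rangle\|_r\le C_0r\|u\|$ for $r\ge2$. For a known $\kappa\in[1,C_0\log p]$ and all locally Lipschitz $f$,
$$\operatorname{var}f(X)\le\kappa\,\mathbb E\|\nabla f(X)\|^2 .$$

### 3.1 Definition and Computational Form

Fix an order $k\ge1$ and a depth $L\ge1$. Let $X_0=X$, and let $X_1,\dots,X_k$ be independent copies of $X$, independent of $(X,Y)$. The *cyclic lift* is
$$\tilde X=\sum_{l=0}^k\omega^lX_l,\qquad \omega=e^{2\pi\mathrm i/(k+1)} .$$

**Definition 1 (Cyclic Moment Operator).** For a subspace $W\subseteq V$, let
$$K_W=e^{-\|Y-Y'\|^2}\sum_{m=0}^L\langle P_WX,P_WX'\rangle^m,\qquad M_W=\mathbb E\Big[K_W\sum_{j=1}^k\langle\tilde X,\tilde X'\rangle^{j-1}\tilde X\tilde X'^\top\Big],$$
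where primes denote an independent copy.

A *batch* consists of $N$ blocks of $k+1$ observations, and each block gives one copy of $(X,Y,\tilde X)$. The estimator $\widehat M_W$ is the real part of the average of the bracket over all $N^2$ pairs from two independent batches. Throughout, $N\asymp p^{\max(1,k/2)+\delta}$.

**Lemma 1 (Cyclic Centering).** Under Assumption 1, for $1\le j\le k$, $r\ge2$ and every tensor $A$ of order $j$,
$$\mathbb E\tilde X^{\otimes j}=0,\qquad\|\langle A,\tilde X^{\otimes j}\rangle\|_r\le C_r\kappa^{j/2}\|A\|_{\rm HS}.$$

**Interpretation.** For $k=1$ and $W=\{0\}$, $M_W$ is the MDDO with a Gaussian kernel in place of $-\|Y-Y'\|$. For standard Gaussian $X$, $\mathbb E[\tilde X^{\otimes j}\mid X]$ is the $j$-th Hermite tensor. For other laws, the lift supplies the appropriate substitute without estimating the law.

### 3.2 Theoretical Properties

**Theorem 1.** Let Assumption 1 hold, and let $W$ be a fixed subspace of polylog dimension.

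**(i) Low Effective Rank:** $M_W$ is real and positive semi-definite, with $\operatorname{tr}M_W\le\tau_W:=C_1\kappa^k(1+\dim W)^L$.

**(ii) Estimability:** $\|\widehat M_W-M_W\|\prec p^{-\delta/2}$.

**(iii) Capture:** Let $W^+$ be the span of $W$ and the top $\lceil L\tau_W\rceil$ left singular vectors of $\widehat M_W$ (all of them, if there are fewer). Suppose $\|\widehat M_W-M_W\|\le1/L$. Let $b\in V$ and $u_1,\dots,u_m\in W$ have norm at most $R$, with $m\le L$. Then, for all $j\le k$ and all $y$,
$$\Big|\operatorname{cov}\Big(\langle b,X\rangle^j,\ \psi_y(Y)\prod_{i\le m}\langle u_i,X\rangle\Big)\Big|\le c_m\big(\|P_{W^+}b\|+L^{-1/2}\big),\tag{1}$$
where $c_m$ depends only on $m,k,R,C_0$.

## 4 Linearity-Free Representation

### 4.1 The Model and Its Central Subspace

A *design class* $\mathcal D$ is a nonempty family of centered, possibly degenerate, log-concave laws on Euclidean spaces. It must be closed under linear images, weak limits and products with $N(0,1)$. Examples are the Gaussian laws, the symmetric log-concave laws and, most importantly, all centered log-concave laws. We write $X\in\mathcal D$ if all finite-dimensional linear images of $X$ have laws in $\mathcal D$.

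Let $\rho$ be the largest radius of a centered open ball contained in the support of every isotropic law in $\mathcal D$. Always $\rho\ge1$, and $\rho=\infty$ for the Gaussian class. Put $O=\{z\in\mathbb R^d:\|z\|<\rho\}$.

A *link* is a Markov kernel $Q(\mathrm dy\mid z)$ with $z\in\mathbb R^d$. It is determined by its embedding $g(z)=\int\phi(y)\,Q(\mathrm dy\mid z)$.

**Assumption 2 (Nondegeneracy).** There is no $v\ne0$ with $\partial_vg=0$ on $O$ in the sense of distributions.

This says only that the link uses all $d$ of its arguments on $O$. We impose it from now on.

Fix $R\ge1$. Let $\mathfrak M_p$ be the set of laws of $(X,Y)$ for which $X\in\mathcal D$ has covariance $\Gamma$ and, for some $B:\mathbb R^d\to\mathcal H$,
$$\|\Gamma\|\le1,\quad\operatorname{tr}\Gamma\le p,\quad\|B\|\le R,\quad Z=B^\top X\text{ is isotropic},\quad Y\mid X\sim Q(\cdot\mid Z).$$
The central subspace is $\operatorname{Im}B$. The loss of a subspace $S$ is
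$$\ell(S)=\min_{A\text{ linear}}\mathbb E\|Z-AP_SX\|^2 .$$
For isotropic $X\in\mathbb R^p$, this is the usual squared sine distance $\|P_S^\perp B\|_{\rm HS}^2$.

In $\mathbb R^p$ the conditions on $\Gamma$ and $\|B\|$ cost nothing. By Lemma 4(b) below, whitening with a separate batch and dividing by $\sqrt2$ enforces them with $R=2$, with probability tending to one.

### 4.2 Splittings and Sample Exponents

**Definition 2.** A *splitting* is a pair $(a,\xi)$ of $\mathbb R^d$-valued vectors with joint law in $\mathcal D$ and $Z=a+\xi$ isotropic. It carries a response with $Y\mid(a,\xi)\sim Q(\cdot\mid Z)$. The splitting is

- *trivial* if $\xi=0$;
- *$k$-flat* if $\mathbb E[\xi^{\otimes j}\mid a,Y]$ is constant for all $j\le k$;
- *$k$-hidden* if it is $k$-flat and the cumulants of $\xi$ of orders $3,\dots,k$ vanish.

Let $\bar k$ be the least $k\ge1$ such that every $k$-flat splitting is trivial. Let $k^*$ be the least $k\ge1$ such that every $k$-hidden splitting is trivial.

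Here $a$ represents the part of the index already learned, and $\xi$ is the rest. Both integers depend only on $(Q,\mathcal D)$ and are defined in dimension $2d$. Clearly $k^*\le\bar k$. They are equal if $k^*\le2$ or if $\mathcal D$ is the Gaussian class.

**Lemma 2 (Identification).** Let $(Z_\nu,a_\nu)\in\mathcal D$ have fixed dimension, with $Z_\nu$ isotropic in $\mathbb R^d$. If $\mathbb E\|g(Z_\nu)-\mathbb E[g(Z_\nu)\mid a_\nu]\|^2\to0$, then $\min_A\mathbb E\|Z_\nu-Aa_\nu\|^2\to0$.

**Lemma 3 (Limits of Splittings).** Let $(a_\nu,\xi_\nu)$ be splittings with bounded second moments. Suppose that
$$\operatorname{cov}\big(\langle v,\xi_\nu\rangle^j,\ \pi(a_\nu)\psi_y(Y_\nu)\big)\to0$$
for all $j\le k$, unit vectors $v$, monomials $\pi$ and points $y$. Then every subsequence has a further subsequence converging, in law and in all moments, to a $k$-flat splitting.

**Theorem 2 (Finite Exponent).** For every design class and every link satisfying Assumption 2, $\bar k<\infty$.

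Theorem 2 replaces the coverage condition. It needs no regularity of the link.

## 5 Algorithm and Sample Complexity Guarantees

### 5.1 The LFIR Spectral Engine

A *pass* in a subspace $V$ works with the predictor $P_VX$ and takes $\kappa=C\log(2+\dim V)$, as in fact (F3) of Appendix A. It starts from $W_0=\{0\}$, sets $W_{t+1}=W_t^+$ for $t<L$, and returns $W_L$. Every step uses fresh batches.

**Algorithm 1 (LFIR).**

1. Let $V_0$ be the span of $N$ observed predictors.
2. Run a pass in $V_0$ to obtain $V_1$, and a pass in $V_1$ to obtain $V_2$.
3. Take as candidates a $1/L$-net of the maps $C:\mathbb R^d\to V_2$ with $\|C\|\le R$.
4. On fresh data, choose the candidate $\widehat C$ minimizing the kernel ridge criterion
$$\widehat J(C)=\min_F\Big\{\frac1N\sum_{i=1}^N\|\phi(Y_i)-F\phi(C^\top X_i)\|^2+\frac1L\|F\|_{\rm HS}^2\Big\}.$$
5. Return $\widehat S=\operatorname{Im}\widehat C$.

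To reach $k^*$, we also use directions in which the predictor itself is non-Gaussian.

**Proposition 1 (Branching).** Under Assumption 1 there is a randomized procedure with the following properties. From a subspace $W$ and a bounded number of batches, it lists subspaces $W'\supseteq W$ in time $\exp(\text{polylog})$, each with $\dim W'\le\dim W+\text{polylog}$. For every fixed $B':\mathbb R^d\to V$ with $\|B'\|\le R$, with probability $1-o(1)$ some listed $W'$ satisfies
$$|\mathrm{cum}_j\langle P_{W'}^\perp B'v,X\rangle|\le1/L\qquad(3\le j\le k,\ \|v\|\le1).\tag{2}$$

**Algorithm 2 (Branching LFIR).** Work in $V_0$ and start from the list containing only $\{0\}$. In each of $L$ rounds, replace every listed $W$ by all the $(W')^+$, where $W'$ runs over the output of Proposition 1. Use fresh batches for each half of each round. Apply Steps 3–5 to the union of the nets of the final subspaces.

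**Computational Complexity.** Algorithm 1 needs only inner products of observations. In terms of Gram matrices, $\widehat J(C)=L^{-1}\operatorname{tr}[\mathbf K_Y(\mathbf K_C+NL^{-1}I)^{-1}]$. Neither algorithm uses $Q$ or the law of $X$, except through the choice of $k$ and $L$.

### 5.2 Upper and Lower Bounds

**Theorem 3 (Recovery).** Fix $\mathcal D$, $Q$, $R$ and $\delta>0$, and let $n=\lceil p^{\max(1,k/2)+\delta}\rceil$. Use either Algorithm 1 with $k\ge\bar k$, or Algorithm 2 with $k\ge k^*$. For every $\epsilon>0$ and every sufficiently large fixed $L$,
$$\sup_{\mathfrak M_p}\mathbb P\big(\ell(\widehat S)>\epsilon\big)\to0\qquad(p\to\infty).$$
Algorithm 1 takes $n^{3+o(1)}$ operations, and Algorithm 2 takes $\exp(\text{polylog})$.

**Theorem 4 (Lower Bounds).** Fix $\mathcal D$, $Q$, $R$ and $\delta>0$.

**(i)** If $n=o(p)$, every estimator of dimension at most $d$ has $\sup_{\mathfrak M_p}\mathbb E\,\ell(\widehat S)\to d$.

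**(ii)** Let $k^*\ge3$ and $n\le p^{k^*/2-\delta}$. There are a mixture $\mathbb P_1$ of $n$-samples from $\mathfrak M_p$ and a null law $\mathbb P_0$ with two properties. First, any estimator of dimension at most $d$ with sufficiently small constant loss, with probability $1-o(1)$, yields a consistent test between them, using $O(\log p)$ more observations and polynomial extra time. Second,
$$|\mathbb E_1f-\mathbb E_0f|\le o(1)\sqrt{\operatorname{var}_0f}$$
uniformly over all $f\in L^2(\mathbb P_0)$ that are polynomials of degree at most $p^{\delta/(3k^*)}$ in the predictors, with arbitrary dependence on the responses.

**Interpretation.** The two theorems meet at $n=p^{\max(1,k^*/2)}$ for every link and design class. If $k^*\le2$, then $\bar k=k^*$, and Algorithm 1 has the best exponent among all estimators. If $k^*\ge3$, part (ii) is the standard low-degree evidence against efficient algorithms, as in the Gaussian theory [9].

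## 6 Examples

Below, $\varepsilon$ is independent Gaussian noise, possibly of variance zero.

**Proposition 2.** Statements (i)–(iii) hold for every design class.

**(i) Monotone Links:** Suppose that, for some bounded $\mathbb R^d$-valued $\psi$, the map $G(z)=\int\psi\,\mathrm dQ(\cdot\mid z)$ satisfies $\langle G(z)-G(z'),z-z'\rangle>0$ for $z\ne z'$. Then $\bar k=1$.

**(ii) Convex Links:** If $Y=f(Z)+\varepsilon$ with $f$ strongly convex on $\mathbb R^d$, then $\bar k\le2$.

**(iii) Finitely Many Branches:** If $d=1$ and $Y=f(Z)+\varepsilon$ with $f$ at most $r$-to-one, then $\bar k\le2r$.

**(iv) Separation from the Gaussian Case:** For every $k$ there is $\tau$ such that $Y=\sin(\tau Z)+\varepsilon$ has $k^*=1$ for the Gaussian class and $k^*>k$ for the class of all log-concave laws.

Part (i) includes multinomial logistic classification. Part (ii) includes phase retrieval, where coverage fails. In both cases $p^{1+\delta}$ observations suffice, in polynomial time, for every log-concave predictor.

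## 7 Discussion

Spectral methods can recover the central subspace without linearity or coverage. Dropping these conditions can raise the sample exponent, and $k^*$ measures by how much.

**Limitations and Future Directions.** The results are asymptotic in $p$ for a fixed link. They give no rate in $\epsilon$, the hidden constants grow very quickly with $L$, and we report no experiments. When $k^*<\bar k$, we do not know whether the exponent $k^*/2$ is attainable in polynomial time. Theorem 4(ii) is not a lower bound for all algorithms, and lattice methods can beat such bounds for some noiseless links [22]. Theorem 1 needs only Assumption 1, so extensions beyond log-concavity are a natural next step.

## References

1. S. Tian, Z. Yu, B. Li, G. Chen, R. Chen. MDDO: An analytical spectral operator for supervised contrastive representation learning on continuous signals. arXiv preprint, 2026.
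2. K.-C. Li. Sliced inverse regression for dimension reduction. *JASA*, 1991.
3. L. Ferré, A.-F. Yao. Functional sliced inverse regression analysis. *Statistics*, 2003.
4. R. Chen, S. Tian, D. Huang, Q. Lin, J. S. Liu. On the optimality of functional sliced inverse regression. arXiv:2307.02777.
5. P. Hall, K.-C. Li. On almost linearity of low dimensional projections from high dimensional data. *Ann. Statist.*, 1993.
6. A. Dalalyan, A. Juditsky, V. Spokoiny. A new algorithm for estimating the effective dimension-reduction subspace. *JMLR*, 2008.
7. K. Fukumizu, F. Bach, M. Jordan. Kernel dimension reduction in regression. *Ann. Statist.*, 2009.
8. A. Kalai, A. Klivans, Y. Mansour, R. Servedio. Agnostically learning halfspaces. *SIAM J. Comput.*, 2008.
9. A. Damian, J. D. Lee, J. Bruna. The generative leap: Sharp sample complexity for efficiently learning Gaussian multi-index models. 2025.
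10. I. Diakonikolas, G. Iakovidis, D. Kane, L. Ren. Algorithms and SQ lower bounds for robustly learning real-valued multi-index models. 2025.
11. N. Joshi, H. Koubbi, T. Misiakiewicz, N. Srebro. Learning single-index models via harmonic decomposition. 2025.
12. S. Vempala, Y. Xiao. Structure from local optima: Learning subspace juntas via higher order PCA. 2011.
13. J. Bruna, D. Hsu. Survey on algorithms for multi-index models. arXiv:2504.05426.
14. R. D. Cook, B. Li. Dimension reduction for conditional mean in regression. *Ann. Statist.*, 2002.
15. A. Frieze, R. Kannan. Quick approximation to matrices and applications. *Combinatorica*, 1999.
16. I. J. Good. A new formula for cumulants. *Math. Proc. Cambridge Philos. Soc.*, 1975.
17. A. Liu, J. Li. Clustering mixtures with almost optimal separation in polynomial time. *STOC*, 2022.
18. T. Ma, J. Shi, D. Steurer. Polynomial-time tensor decompositions with sum-of-squares. *FOCS*, 2016.
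19. T. Schramm, D. Steurer. Fast and robust tensor decomposition with applications to dictionary learning. *COLT*, 2017.
20. I. Diakonikolas, D. Kane, A. Stewart. Statistical query lower bounds for robust estimation of high-dimensional Gaussians and Gaussian mixtures. *FOCS*, 2017.
21. D. Kunisky, A. Wein, A. Bandeira. Notes on computational hardness of hypothesis testing. 2019.
22. M. J. Song, I. Zadik, J. Bruna. On the cryptographic hardness of learning single periodic neurons. *NeurIPS*, 2021.
23. L. Lovász, S. Vempala. The geometry of logconcave functions and sampling algorithms. *Random Structures Algorithms*, 2007.
24. M. Cule, R. Samworth. Theoretical properties of the log-concave maximum likelihood estimator of a multidimensional density. *Electron. J. Stat.*, 2010.
25. B. Klartag. Logarithmic bounds for isoperimetry and slices of convex sets. *Ars Inven. Anal.*, 2023.
26. E. Milman. On the role of convexity in isoperimetry, spectral gap and concentration. *Invent. Math.*, 2009.
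27. D. Huang, J. Tropp. From Poincaré inequalities to nonlinear matrix concentration. *Bernoulli*, 2021.
28. M. Junge, Q. Xu. Noncommutative Burkholder/Rosenthal inequalities. *Ann. Probab.*, 2003.
29. J. Tropp. An introduction to matrix concentration inequalities. *Found. Trends Mach. Learn.*, 2015.

# Supplementary Materials

## A Auxiliary Results

We use the following published facts.

**(F1)** A centered log-concave variable satisfies $\|\zeta\|_r\le Cr\|\zeta\|_2$ for $r\ge2$ [23].

**(F2)** For fixed $m$, isotropic log-concave densities on $\mathbb R^m$ have a common envelope $Ce^{-c\|x\|}$. Every sequence of them has a subsequence converging to another such density, in $L^1$ and locally uniformly in the interior of its support [23, 24]. Consequently, those in $\mathcal D$ are uniformly bounded below on each compact subset of the open ball of radius $\rho$.

**(F3)** A log-concave law on $\mathbb R^m$ with covariance at most $I$ has Poincaré constant at most $C\log(2+m)$ [25].

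**(F4)** A Poincaré inequality with constant $\kappa$ passes to product measures. It implies $\|f-\mathbb Ef\|_r\le C_r\sqrt\kappa\,\|\nabla f\|_r$ for $r\ge2$ [26]. For centered $X$, Hermitian $m\times m$ matrices $G_\alpha$ and integers $r\ge1$, it also implies [27]
$$\mathbb E\operatorname{tr}\Big(\sum_\alpha X_\alpha G_\alpha\Big)^{2r}\le m\Big(C\kappa r^2\Big\|\sum_\alpha G_\alpha^2\Big\|\Big)^r .$$

**(F5)** For independent centered operators $S_i$, $r\ge2$ and the Schatten norm $|\cdot|_r$ [28],
$$\Big(\mathbb E\Big|\sum S_i\Big|_r^r\Big)^{1/r}\le C_r\Big[\Big|\Big(\sum\mathbb ES_iS_i^*\Big)^{1/2}\Big|_r+\Big|\Big(\sum\mathbb ES_i^*S_i\Big)^{1/2}\Big|_r+\Big(\sum\mathbb E|S_i|_r^r\Big)^{1/r}\Big].$$

**(F6)** For real $m\times m$ matrices $A_i$ and independent standard normal $\gamma_i$ [29],
$$\mathbb E\Big\|\sum\gamma_iA_i\Big\|\le\sqrt{2\log(2m)}\,\max\Big(\Big\|\sum A_iA_i^\top\Big\|,\Big\|\sum A_i^\top A_i\Big\|\Big)^{1/2}.$$

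**Lemma 4 (Sampling).** Let $u,v$ be random vectors in complex Hilbert spaces with $\langle e,u\rangle\prec1$ and $\langle e,v\rangle\prec1$ uniformly over unit $e$. Let $\|u\|^2\prec m_1$ and $\|v\|^2\prec m_2$, where $1\le m_1\le N$ and $1\le m_2\le p^{O(1)}$.

(a) $\|Gv\|\prec\|G\|_{\rm HS}$ for every fixed operator $G$.

(b) Let $\Xi$ be a random matrix of size $p^{O(1)}$ with $\|\Xi\|\prec1$, possibly dependent on $(u,v)$. The average of $N$ independent copies of $uv^\top\otimes\Xi$ differs from its mean by $\prec\sqrt{(m_1+m_2)/N}$ in operator norm.

(c) Let $A=\mathbb Euv^\top$, and let $\widehat A,\widehat A'$ be independent averages of $N$ copies of $uv^\top$. Then
$$\|\widehat A\widehat A'^\top-AA^\top\|\prec\sqrt{m_1/N}+\sqrt{m_1m_2}/N .$$

*Proof.* (a) Apply Minkowski's inequality to $\|Gv\|^2=\sum_e|\langle G^\top e,v\rangle|^2$, where $e$ runs over an orthonormal basis.

(b) For $S=uv^\top\otimes\Xi$ we have $SS^*\preceq\|v\|^2\|\Xi\|^2\,uu^*\otimes I$. By Hölder's inequality, $\mathbb ESS^*$ has norm $\prec m_2$ and trace $p^{O(1)}$. The same holds for $\mathbb ES^*S$ with $m_1$. Centering decreases both operators. Thus (F5) bounds the $L^r$ norm of the deviation by
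$$C_{r,\varepsilon}\,p^{\varepsilon+O(1)/r}\big(\sqrt{(m_1+m_2)/N}+\sqrt{m_1m_2}/N\big).$$
Take $r$ large and use $m_1\le N$.

(c) Put $\gamma(G)=\|G\|+\|G\|_{\rm HS}/\sqrt{m_1}$. For fixed $G$, part (a) lets us apply (b) to $u$ and $Gv/\gamma(G)$ with $m_2=m_1$. Hence
$$\|(\widehat A-A)G^\top\|\prec\gamma(G)\sqrt{m_1/N}.\tag{3}$$
By duality, $\|\mathbb E[fv]\|\prec\|f\|_2$ for scalar $f$. Applying this to the coordinates of $u$ gives $\gamma(A)\prec1$. The moment inequality for sums in a Hilbert space gives $\|\widehat A'-A\|_{\rm HS}\prec\sqrt{m_1m_2/N}$. Together with (b), this yields $\gamma(\widehat A')\prec1+\sqrt{m_2/N}$. Now apply (3) to both terms of $(\widehat A-A)\widehat A'^\top+A(\widehat A'-A)^\top$, conditioning on $\widehat A'$ in the first. ∎

## B Proof of Lemma 1

A cyclic shift of $X_0,\dots,X_k$ multiplies $\tilde X$ by $\omega$ and preserves its law. Hence $\mathbb E\tilde X^{\otimes j}=\omega^j\mathbb E\tilde X^{\otimes j}$, so this mean vanishes for $1\le j\le k$.

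We may take $A$ symmetric, with slices $A_e$ along an orthonormal basis. The function $f=\langle A,\tilde X^{\otimes j}\rangle$ of $(X_0,\dots,X_k)$ is centered, and
$$\|\nabla f\|^2=(k+1)j^2\sum_e|\langle A_e,\tilde X^{\otimes(j-1)}\rangle|^2 .$$
By (F4) and Minkowski's inequality, $\|f\|_r^2\le C_r\kappa\sum_e\|\langle A_e,\tilde X^{\otimes(j-1)}\rangle\|_r^2$. Induction from the trivial case $j=0$ finishes the proof. ∎

## C Proof of Theorem 1

The kernel $K_W$ has the feature vector
$$\Phi=\Big(\bigoplus_{m\le L}(P_WX)^{\otimes m}\Big)\otimes\phi(Y).$$
Minkowski's inequality gives $\big\|\|\Phi\|\big\|_r\le C_r(1+\dim W)^{L/2}$. Put
$$v_j=\tilde X^{\otimes(j-1)}\otimes\Phi,\qquad A_j=\mathbb E\tilde Xv_j^\top .$$
Reversing $X_1,\dots,X_k$ conjugates $\tilde X$, so $A_j$ is real. Moreover $M_W=\sum_jA_jA_j^\top$ and $\widehat M_W=\operatorname{Re}\sum_j\widehat A_j\widehat A_j'^\top$.

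**(i)** Lemma 1 and duality give $\|\mathbb E[f\tilde X^{\otimes j}]\|_{\rm HS}^2\le C\kappa^j\mathbb Ef^2$. Summing over the coordinates $f$ of $\Phi$ gives $\|A_j\|_{\rm HS}^2\le C\kappa^j\mathbb E\|\Phi\|^2$.

**(ii)** By (F4), $\|\tilde X\|^2\prec p$, and so $\|v_j\|^2\prec p^{j-1}$. View a unit vector $e$ in the space of $v_j$ as an operator of Hilbert–Schmidt norm one. Lemmas 1 and 4(a) give
$$|\langle e,v_j\rangle|\le\|e\tilde X^{\otimes(j-1)}\|\,\|\Phi\|\prec1 .$$
Lemma 4(c) bounds the $j$-th error by $\sqrt{p/N}+p^{j/2}/N\lesssim p^{-\delta/2}$.

**(iii)** By (i) and Weyl's inequality, every discarded singular value is at most $2/L$. Thus $\|P_{W^+}^\perp M_W\|\le3/L$, and so $\|P_{W^+}^\perp A_j\|^2\le3/L$.

The variable $T=\psi_y(Y)\prod_i\langle u_i,X\rangle$ equals $\langle t,\Phi\rangle$ for a vector $t$ with $\|t\|\le R^m$. Split one factor $b$ to get
$$\mathbb E[\langle b,\tilde X\rangle^jT]=\mathbb E\big[\langle P_{W^+}b,\tilde X\rangle\langle b,\tilde X\rangle^{j-1}T\big]+\big\langle P_{W^+}^\perp b,\ A_j(b^{\otimes(j-1)}\otimes t)\big\rangle .$$
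The first term is at most $c_m\|P_{W^+}b\|$ in modulus, by Hölder's inequality and the one-dimensional moment bounds. The second is at most $R^{j+m}\sqrt{3/L}$.

Finally, let $\mu_l=\mathbb E\langle b,\tilde X-X\rangle^l$. Since $\tilde X-X$ is independent of $(X,Y)$ and $\mathbb E\langle b,\tilde X\rangle^j=0$,
$$\mathbb E[\langle b,\tilde X\rangle^jT]=\sum_{i=1}^j\binom ji\mu_{j-i}\operatorname{cov}(\langle b,X\rangle^i,T).$$
This triangular system has unit diagonal and bounded coefficients. Inverting it gives (1). ∎

## D Proofs of Lemmas 2 and 3

The bounded function $g$ can be approximated in $L^2(e^{-c\|z\|}\mathrm dz)$ by bounded continuous functions. By (F2), the approximation is uniform over isotropic log-concave laws. We may therefore pass to weak limits as if $g$ were continuous.

**Proof of Lemma 2.** Choose an isotropic linear image $U_\nu=(U_\nu',U_\nu'')$ of $(Z_\nu,a_\nu)$ such that $U'_\nu$ spans the same linear statistics as $a_\nu$ and $Z_\nu=G_\nu U_\nu$. Then $G_\nu G_\nu^\top=I$. Any subsequence has a further one along which the dimensions are constant, $G_\nu\to G$, and the law of $U_\nu$ converges in total variation to that of some $U\in\mathcal D$.

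By hypothesis, there are functions $f_\nu$ of norm at most one with $\mathbb E\|g(G_\nu U_\nu)-f_\nu(U_\nu')\|^2\to0$. We may replace $U_\nu$ by $U$, and then $G_\nu$ by $G$. Hence $g(GU)$ is almost surely a function of $U'$.

The density of $U$ is positive on the ball of radius $\rho$. For each direction $u$ in the second block, it follows that $\partial_u(g\circ G)=0$ on that ball. Since $G$ maps the ball onto $O$, we get $\partial_{Gu}g=0$ on $O$, and Assumption 2 gives $Gu=0$. Thus the second block of $G_\nu$ tends to zero, which is the claim. ∎

We record a consequence:
$$\text{a splitting in which }\xi\text{ is independent of }(a,Y)\text{ is trivial.}\tag{4}$$
Indeed, $g(Z)=\mathbb E[\phi(Y)\mid a,\xi]$ is then a function of $a$. By Lemma 2, $\xi=Z-a$ is linear in $a$. Being centered and independent of $a$, it is zero.

**Proof of Lemma 3.** By tightness and (F1), a subsequence converges in law and in all moments to a splitting. Replace $\psi_y(Y_\nu)$ by its conditional mean $\langle g(Z_\nu),\phi(y)\rangle$ and pass to the limit. With $\zeta=\langle v,\xi\rangle^j-\mathbb E\langle v,\xi\rangle^j$, this gives
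$$\mathbb E[\zeta\,\pi(a)\psi_y(Y)]=0 .$$
Polynomials are dense in $L^2$ of the law of $a$, which has an exponential moment. We may therefore replace $\pi$ by any indicator $1_E$.

The signed measure $\mathbb E[\zeta1_E(a)e^{-\|Y\|^2};\,Y\in\cdot\,]$ then has an everywhere finite Laplace transform equal to zero, so it vanishes. Thus $\mathbb E[\zeta\mid a,Y]=0$. Polarization in $v$ gives flatness. ∎

## E Proof of Theorem 2

Suppose there is a nontrivial $\nu$-flat splitting $(a_\nu,\xi_\nu)$ for every $\nu\ge2$. Since $\mathbb E[\xi_\nu\mid a_\nu]=0$, the two covariances sum to $I$.

By Lemma 3, every subsequential limit is flat of all orders. Log-concave laws are determined by their moments, so in the limit $\xi$ is independent of $(a,Y)$. By (4),
$$\sigma_\nu^2:=\|\operatorname{cov}\xi_\nu\|\to0 .$$
We show that even 2-flatness is incompatible with this.

**Step 1: a rescaled signal.** Suppress $\nu$. Write $\xi=\sigma\Lambda\eta$, where $\eta\in\mathbb R^m$ is an isotropic linear image of $\xi$, $\|\Lambda\|=1$, and $\Lambda e_1$ is a unit vector. Along a subsequence, $m$ is constant, $\Lambda e_1\to v$, and $a$ converges in law to an isotropic density $q$ in $\mathcal D$. On $O$, $q$ is positive and locally Lipschitz.

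Fix $\chi\in C_c^\infty(O)$ and $h=\langle g,\phi(y)\rangle$. For $0\le t\le\sigma$, let $q_t$ be the density of $(a+t\Lambda\eta,\eta)$, and set
$$w_t(z)=\int\eta_1\,\chi(z-t\Lambda\eta)\,q_t(z,\eta)\,\mathrm d\eta .$$
Then $\int fw_t=\mathbb E[\eta_1\chi(a)f(a+t\Lambda\eta)]$. Flatness of order one gives $w_0=0$ and $\int hw_\sigma=0$. Flatness of order two gives $\mathbb E[\eta_1\eta\mid a]=e_1$. Hence, for $f\in C_c^\infty$, Taylor's formula yields
$$\sigma^{-1}\int fw_\sigma\to\int\chi q\,\partial_vf=-\int f\,\partial_v(\chi q).\tag{5}$$

**Step 2: a uniform bound.** Let $K\subset O$ be a closed ball containing the support of $\chi$ in its interior. The exponential tails of $\eta$ give $\int_{K^c}|w_\sigma|=o(\sigma)$. We claim that $|w_\sigma-w_0|\le C\sigma$ almost everywhere on $K$.

The covariance of $q_t$ tends to $I$ uniformly in $t$. By (F2), for large $\nu$ we have $q_t(x)\le Ce^{-c\|x\|}$ everywhere, and $q_t\ge c$ within distance $2c$ of $K\times\{0\}$.

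Suppose first that $q_t=e^{-\Psi}$ is smooth and positive. For $x=(z,\eta)$ with $z\in K$, and for $\|u\|\le c$, convexity gives
$$C\ge\Psi((z,0)+u)-\Psi(x)\ge\langle\nabla\Psi(x),u\rangle-\langle\nabla_\eta\Psi(x),\eta\rangle .$$
Maximizing over $u$ gives $c\|\nabla q_t\|\le Cq_t-\langle\eta,\nabla_\eta q_t\rangle$. Multiply by $\|\eta\|^2$ and integrate by parts in $\eta$:
$$c\int\|\eta\|^2\|\nabla q_t\|\,\mathrm d\eta\le(C+m+2)\int\|\eta\|^2q_t\,\mathrm d\eta\le C'.$$
Since $\partial_tq_t=-\langle\Lambda\eta,\nabla_zq_t\rangle$, we obtain $|\partial_tw_t|\le C$ on $K$, and the claim follows.

In general, convolve $q_0$ with a Gaussian whose variance tends to zero. The density bounds used above persist, and the corresponding $w_t$ converge in $L^1$. The claim therefore passes to the limit.

**Step 3: conclusion.** By Step 2, $w_\sigma/\sigma$ is bounded on $K$ and negligible in $L^1$ outside it. Approximation in $L^1(K)$ extends (5) to all bounded measurable $f$. Taking $f=h$ gives $\int h\,\partial_v(\chi q)=0$.

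By mollification, this holds for all Lipschitz $\chi$ with compact support in $O$. Choose $\chi=\chi'/q$ with $\chi'\in C_c^\infty(O)$. Then $\partial_vh=0$ on $O$ for every $y$. The vectors $\phi(y)$ span a dense subspace, so $\partial_vg=0$ on $O$. This contradicts Assumption 2. ∎

## F Proof of Proposition 1

For $k\le2$, list only $W$. Otherwise fix $3\le j\le k$. A *flattening* of a tensor is the matrix obtained by dividing its indices into two nonempty groups.

**Step 1: a tensor with bounded flattenings.** In this proof, $\tilde X$ is the lift formed from $j$ copies and $j$-th roots of unity. Lemma 1 applies to its tensor powers of order below $j$. Its cumulants of order below $j$ vanish, so
$$K:=\mathbb E\tilde X^{\otimes j}=j\,\mathrm{cum}_j(X).$$
By Lemma 1 and Cauchy–Schwarz, all flattenings of $K$ have norm at most $\lambda=C\kappa^{j/2}$.

View $K$ as a family of symmetric matrices $K_\alpha$, where $\alpha$ collects $j-2$ indices. Define
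$$F_{pqrs}=\sum_\alpha(K_\alpha)_{pq}(K_\alpha)_{rs},$$
with $p,q,r,s$ serving here only as index labels. For a unit vector $b$, Cauchy–Schwarz gives
$$\langle F,b^{\otimes4}\rangle\ge(\mathrm{cum}_j\langle b,X\rangle)^2 .\tag{6}$$
All flattenings of $F$ have norm at most $\lambda^2$:

- The flattening $\{1,2\},\{3,4\}$ is a product of two flattenings of $K$.
- The other square flattenings equal the Kronecker sum $\sum_\alpha K_\alpha\otimes K_\alpha$, whose norm is at most $\|\sum_\alpha K_\alpha^2\|\le\lambda^2$.
- Contracting one index with a unit vector $x$ leaves Hilbert–Schmidt norm at most $\lambda(\sum_\alpha\|K_\alpha x\|^2)^{1/2}\le\lambda^2$.

**Step 2: estimation.** Form $\widehat F$ by replacing the two factors $K$ with independent empirical averages $\widehat K,\widehat K'$ and taking the real part.

If $j\ge4$, apply Lemma 4(c) with $u=\tilde X^{\otimes2}$ and $v=\tilde X^{\otimes(j-2)}$. In the flattening $\{1,2\},\{3,4\}$, the error is $\prec p/\sqrt N+p^{j/2}/N\lesssim p^{-\delta/2}$.

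If $j=3$, use the Kronecker flattening. For a fixed symmetric tensor $G$, the sum $\sum_\alpha(\widehat K_\alpha-K_\alpha)\otimes G_\alpha$ is a centered average of
$$\tilde X\tilde X^\top\otimes\Xi,\qquad\Xi=\sum_\alpha\tilde X_\alpha G_\alpha .$$
By (F4) and Hermitian dilation, $\|\Xi\|\prec\beta(G)$, the norm of the flattening $\{1\},\{2,3\}$ of $G$. Lemma 4(b) bounds the sum by $\beta(G)\sqrt{p/N}$. It also gives $\beta(\widehat K')\prec1+p/\sqrt N$. Take $G=\widehat K'$, and then $G=K$ with the two samples exchanged. The error is $\prec\sqrt{p/N}+p^{3/2}/N\lesssim p^{-\delta/2}$.

Among real tensors whose flattenings all have norm at most $\lambda^2$, choose $\widetilde F$ closest to $\widehat F$ in the flattening just used. This is a semidefinite program of polynomial size, and $F$ is feasible. Put $\theta=1/(2L^2R^{2k})$. With probability $1-o(1)$,
$$\sup_{\|b\|=1}|\langle\widetilde F-F,b^{\otimes4}\rangle|\le\theta .\tag{7}$$

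**Step 3: random contraction.** Let $\widetilde F[G]$ be the contraction of the first two indices with a standard Gaussian matrix $G$. Fix a unit vector $b$ with $\langle\widetilde F,b^{\otimes4}\rangle\ge\theta$, and put $H=\widetilde F[bb^\top]$. Then $\|H\|_{\rm HS}\le\lambda^2$.

Write $G=\gamma bb^\top+G_0$, with $\gamma\sim N(0,1)$ independent of $G_0$. Jensen's inequality and (F6) give $\mathbb E\|\widetilde F[G_0]\|\le C\lambda^2\sqrt{\log p}$. With probability at least $\exp(-\text{polylog})$, therefore, $\gamma$ is so large that
$$\|\widetilde F[G]/\gamma-H\|\le\theta/4 .$$
On this event, let $P$ project onto the left singular vectors of $\widetilde F[G]/\gamma$ with singular value above $\theta/2$. Its rank is at most $16\lambda^4/\theta^2$, and
$$\theta\le\langle b,Hb\rangle\le\lambda^2\|Pb\|+3\theta/4 .$$
Hence some left singular vector $u$ has $|\langle u,b\rangle|\ge\theta^2/(16\lambda^4)$.

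Collect all left singular vectors from $\exp(\text{polylog})$ independent draws, for each $j$. For any fixed $b$ as above, this list contains such a $u$ with probability at least $1-1/p$.

**Step 4: branching.** Draw $s$ independent lists. Output all $W+\operatorname{span}(u_1,\dots,u_s)$, where $u_i$ is zero or belongs to the $i$-th list.

To find a good output, build $W'$ greedily from $W$. If (2) fails, take a violating $b=P_{W'}^\perp B'v$. Then $c\le\|b\|\le R$, and by (6) and (7), Step 3 applies to $b/\|b\|$. With probability at least $1-1/p$, the next list contains a unit vector $u$ with $|\langle u,b\rangle|\ge1/\text{polylog}$.

Since $b\perp W'$, adding $u$ increases $\|P_{W'}B'\|_{\rm HS}^2$ by at least $\langle u,b\rangle^2$. This energy never exceeds $dR^2$. The process thus stops within $s=\text{polylog}$ steps, and its failure probability is at most $s/p$. ∎

## G Proof of Theorem 3

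Divide the sample into a bounded number of batches, so that $N\asymp n$. For a subspace $V$, define
$$\operatorname{err}(V)=\min\big\{\mathbb E\|Z-B'^\top X\|^2:\ B':\mathbb R^d\to V,\ \|B'\|\le R\big\}.$$
Let $J$ be the population version of $\widehat J$. We begin with Algorithm 1.

**Step 1: dimensions and cost.** By (F1) and (F3), $P_VX$ satisfies Assumption 1 in both passes. A pass returns a subspace of dimension at most $C\kappa^C$. Hence
$$\dim V_1\le(\log p)^C,\qquad\dim V_2\le(\log\log p)^C .$$
The net has $p^{o(1)}$ elements. Each spectral step and each evaluation of $\widehat J$ costs $O(N^3)$.

**Step 2: a good event.** For fixed $L$, the following hold with probability $1-o(1)$, uniformly over $\mathfrak M_p$.

(a) $\operatorname{err}(V_0)\le1/L$. The empirical second moment operator $\widehat\Gamma$ of the vectors spanning $V_0$ vanishes on $V_0^\perp$. Taking $B'=P_{V_0}B$ and using Lemma 4(b) gives
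$$\operatorname{err}(V_0)\le dR^2\|\Gamma-\widehat\Gamma\|\prec\sqrt{p/N}.$$

(b) Inequality (1) holds at every spectral step. This follows from Theorem 1, conditionally on the earlier batches.

(c) $|\widehat J(C)-J(C)|\le1/L$ for all candidates. Both minimizations may be restricted to $\|F\|_{\rm HS}^2\le L$. The difference is then at most $2L$ times the sum of the Hilbert–Schmidt errors of two empirical operators with summands of norm one. Hoeffding's inequality in Hilbert space permits a union bound, even over $\exp(\text{polylog})$ candidates.

It remains to show that (a)–(c) imply $\ell(\widehat S)\le\epsilon$ once $L$ is large, whatever $p$ and the model are. If not, there is a sequence of models and realized subspaces satisfying (a)–(c), with $L\to\infty$ and $\ell(\widehat S)>\epsilon$. Regard these subspaces as deterministic. All limits below are along this sequence.

**Step 3: a pass preserves $\operatorname{err}\to0$.** Suppose $\operatorname{err}(V)\to0$, and let $B'$ attain it. Write $P_t=P_{W_t}$. Since the subspaces are nested,
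$$\sum_{t<L}\|(P_{t+1}-P_t)B'\|_{\rm HS}^2\le dR^2 .$$
Choose $t$ whose term is at most $dR^2/L$. Define the splitting
$$a=B'^\top P_tX,\qquad\xi=Z-a .$$
For a unit vector $v$, put $b=P_t^\perp B'v$. Then $\|P_{t+1}b\|^2\le dR^2/L$. Also
$$\langle v,\xi\rangle-\langle b,X\rangle=\langle v,Z-B'^\top X\rangle,$$
which tends to zero in every $L^r$ by (F1).

Each coordinate of $a$ has the form $\langle u,X\rangle$ with $u\in W_t$ and $\|u\|\le R$. Since $c_m$ does not depend on $L$, inequality (1) gives the hypothesis of Lemma 3. Every subsequential limit is $k$-flat, hence trivial because $k\ge\bar k$. Therefore
$$\operatorname{err}(W_L)\le\mathbb E\|\xi\|^2\to0 .$$
Applying this to both passes gives $\operatorname{err}(V_2)\to0$.

**Step 4: selection.** Some candidate $C^\circ$ now satisfies $C^{\circ\top}X-Z\to0$ in $L^2$. Since $\mathbb E[\phi(Y)\mid X]=g(Z)$,
$$J(C)=\mathbb E\|\phi(Y)-g(Z)\|^2+\min_F\Big\{\mathbb E\|g(Z)-F\phi(C^\top X)\|^2+\tfrac1L\|F\|_{\rm HS}^2\Big\}.$$
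The functions $F\phi(\cdot)$ are Lipschitz and dense in the vector-valued space $L^2(e^{-c\|z\|}\mathrm dz)$. By (F2), the minimum tends to zero at $C^\circ$. By (c), it also tends to zero at $\widehat C$. Lemma 2, with $a=\widehat C^\top X$, gives $\ell(\widehat S)\to0$. This is the required contradiction.

**Step 5: Algorithm 2.** All listed subspaces have polylog dimension, and there are $\exp(\text{polylog})$ candidates. This gives the running time.

Let $B'$ attain $\operatorname{err}(V_0)$. Follow the path $W_t\subseteq W_t'\subseteq W_{t+1}$ that takes, in each round, the first $W_t'$ satisfying (2). By Proposition 1, this path exists with probability $1-o(1)$. Its choice of $W_t'$ is independent of the batches used in the next spectral step, so (b) holds along it.

Repeat Step 3 with the increments from $W_t'$ to $W_{t+1}$, and with $a=B'^\top P_{W_t'}X$. By (2), the limiting splittings are now $k$-hidden. They are trivial because $k\ge k^*$. Step 4 is unchanged. ∎

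## H Proof of Theorem 4

**(i)** Take $X\sim N(0,I_p)$ and let $B$ be a uniformly random orthonormal frame. Let $V$ be the span of the observed predictors. Then $\mathbb E\|P_VB\|_{\rm HS}^2=dn/p$. Given the data and $P_VB$, the law of $P_V^\perp B$ is invariant under rotations of $V^\perp$. Hence $\mathbb E\|P_{\widehat S}P_V^\perp B\|_{\rm HS}^2\le d^2/(p-n)$, and the average loss tends to $d$.

**(ii) Construction.** Put $k=k^*$ and take a nontrivial $(k-1)$-hidden splitting. Write $a=A_1\alpha$ and $\xi=A_2\eta$, with $A_1,A_2$ injective and $\alpha,\eta$ isotropic. Flatness makes $\alpha$ and $\eta$ uncorrelated. Given $(\alpha,Y)$, the moments of $\eta$ of order below $k$ are standard Gaussian.

Let $H$ be a uniformly random orthonormal frame in $\mathbb R^{p-\dim\alpha}$ with $\dim\eta$ columns, shared by all observations. With $G$ an independent standard Gaussian vector, set
$$X=(\alpha,X^\circ),\qquad X^\circ=H\eta+(I-HH^\top)G .$$
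For each $H$, $X$ is isotropic and belongs to $\mathcal D$, and $Z=A_1\alpha+A_2H^\top X^\circ$. The model is therefore in $\mathfrak M_p$. This defines $\mathbb P_1$. Under $\mathbb P_0$, replace $X^\circ$ by $G$.

**Reduction.** By (4), $\eta$ is not independent of $(\alpha,Y)$. Fix $u$ and a bounded $T$ with $\operatorname{cov}(e^{\mathrm i\langle u,\eta\rangle},T(\alpha,Y))\ne0$.

Let $E$ be the projection of $\widehat S$ onto the second block. Since $A_2$ is injective, $Hu$ is within $C\sqrt{\ell(\widehat S)}$ of $E$. On $\lceil\log p\rceil$ fresh observations, estimate $\operatorname{cov}(e^{\mathrm i\langle w,X^\circ\rangle},T)$ for $w$ in a fine net of $\{w\in E:\|w\|\le\|u\|\}$. The net has bounded size. All these covariances vanish under $\mathbb P_0$. Under $\mathbb P_1$, one is bounded away from zero when the loss is small. This gives a consistent test.

**Low-degree bound.** Let $h_j(x)=(j!)^{-1/2}\mathbb E(x+\mathrm iG)^{\otimes j}$ be the normalized Hermite tensors, and put $c_j=\mathbb E[h_j(\eta)\mid\alpha,Y]$. Then $c_j=0$ for $1\le j<k$. By (F1), $\mathbb E\|c_j\|^2\le(Cj)^{2j}$. Moreover,
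$$\mathbb E[h_j(X^\circ)\mid\alpha,Y,H]=H^{\otimes j}c_j .$$

Let $f$ have degree at most $D$. Expand it in the Hermite basis of $X_1^\circ,\dots,X_n^\circ$, with coefficients depending arbitrarily on the $(\alpha_i,Y_i)$. These variables have the same law under both hypotheses and are independent of $H$. With $H'$ an independent copy of $H$, Cauchy–Schwarz gives
$$\frac{|\mathbb E_1f-\mathbb E_0f|^2}{\operatorname{var}_0f}\le\sum_{t=1}^D\ \sum_{j_1+\dots+j_n=t}\mathbb E\|H^\top H'\|^t\prod_{i=1}^n\mathbb E\|c_{j_i}\|^2 .$$
Each entry of $H^\top H'$ is distributed as a coordinate of a uniform unit vector, so $\mathbb E\|H^\top H'\|^t\le(Ct/p)^{t/2}$. A nonzero term has at most $t/k$ nonzero indices $j_i$, so there are at most $2^tn^{t/k}$ such terms. The right side is at most
$$\sum_{t\ge1}\big(CD^{5/2}n^{1/k}p^{-1/2}\big)^t .$$
For $n\le p^{k/2-\delta}$ and $D\le p^{\delta/(3k)}$, the base is $O(p^{-\delta/(6k)})$, and the sum tends to zero. ∎

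## I Proof of Proposition 2

In each case the link is nonconstant on every segment, and Assumption 2 holds.

**(i)** For a 1-flat splitting,
$$0=\mathbb E\langle\xi,\psi(Y)-G(a)\rangle=\mathbb E\langle\xi,G(a+\xi)-G(a)\rangle .$$
Hence $\xi=0$.

For (ii) and (iii), the characteristic function of $\varepsilon$ has no zeros. Flatness given $(a,Y)$ therefore implies flatness given $(a,f(Z))$.

**(ii)** With $\nabla f$ a subgradient, strong convexity gives $f(Z)\ge f(a)+\langle\nabla f(a),\xi\rangle+c\|\xi\|^2$. For a 2-flat splitting, conditioning on $(a,f(Z))$ yields
$$f(a+\xi)-f(a)\ge c\,\mathbb E\|\xi\|^2\quad\text{almost surely.}$$
The origin lies in the support of the centered log-concave vector $(a,\xi)$. By continuity of $f$, $\mathbb E\|\xi\|^2=0$.

**(iii)** Given $(a,f(Z))$, the variable $\xi$ takes at most $r$ values. Its conditional moment matrix $(\mathbb E[\xi^{i+j}\mid a,f(Z)])_{0\le i,j\le r}$ is thus singular. For a $2r$-flat splitting this equals the unconditional moment matrix. A nonzero centered log-concave variable has a density, and so a nonsingular moment matrix. Hence $\xi=0$.

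**(iv)** For a 1-flat Gaussian splitting, Gaussian integration by parts gives
$$0=\mathbb E[\xi Y]=\tau e^{-\tau^2/2}\operatorname{var}\xi .$$
So $k^*=1$ for the Gaussian class.

For the full class, we may assume $k\ge2$. Let $U$ be a sum of $k+1$ independent uniform variables on $[-\pi/\tau,\pi/\tau]$. Its cumulants tend to zero as $\tau\to\infty$.

Small smooth perturbations of the standard normal density, supported in $[-1,1]$, remain log-concave. They realize every vector of first $k$ moments sufficiently near the Gaussian one. For large $\tau$ we can therefore choose an independent log-concave $U'$ such that $\xi=U+U'$ has standard Gaussian moments up to order $k$. The variable $\xi$ is log-concave.

Its characteristic function vanishes to order $k+1$ at every nonzero multiple of $\tau$. Consequently,
$$\mathbb E\big[(\xi^j-\mathbb E\xi^j)e^{\mathrm il\tau\xi}\big]=0\qquad(j\le k,\ l\in\mathbb Z).$$
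Thus the first $k$ moments of $\xi$ are constant given $\xi$ modulo $2\pi/\tau$, and hence given $Y$. The splitting $(0,\xi)$ is nontrivial and $k$-hidden, so $k^*>k$. ∎
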